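# LEAST SQUARES SERIES ESTIMATORS WITH GENERAL FREQUENCY SETS BELOW THE COUPON COLLECTOR THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regression on N trigonometric monomials is studied for independent random design points on the d-dimensional torus. The dimension and the frequencies are arbitrary, apart from a mild bound on the degree. The usual sample size requirement n ≳ N log N is reduced to n ≳ N(log log N)², with absolute constants. For the uniform design, the ordinary estimator, neither truncated nor penalized, then has expected integrated variance at most (σ²N/n)(1 + O(N/n)). The rate N/n + N^{−2α} follows for every design density bounded away from zero. No such result holds for general bounded orthonormal systems.

2020 *Mathematics Subject Classification*: 62G08, 62J05, 60B20, 42A05.

*Key words and phrases*: series regression, least squares, random design, leverage, Turán–Nazarov inequality.

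## 1. Introduction

Suppose we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $Y$ is real and square-integrable and $X$ has a density $\varrho\ge c>0$ on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Let $f(x)=E(Y\mid X=x)$ and suppose that $\operatorname{Var}(Y\mid X)\le\sigma^2$. For a finite nonempty set $\Lambda\subset\mathbb Z^d$, let $V$ be the complex span of the functions $e_\lambda(x)=e^{2\pi i\langle\lambda,x\rangle}$, $\lambda\in\Lambda$. The least squares estimator and the matrix of its normal equations are

$$\widehat f=\arg\min_{p\in V}\sum_{i=1}^n|Y_i-p(X_i)|^2,\qquad G_n=\Big(\frac1n\sum_{i=1}^n\overline{e_\lambda(X_i)}\,e_\mu(X_i)\Big)_{\lambda,\mu\in\Lambda}.$$

If $\Lambda=-\Lambda$, this is the usual real estimator built from sines and cosines. By analyticity, $G_n$ is almost surely invertible when $n\ge\#\Lambda$.

Throughout, $N\ge16$ is an integer such that

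$$\#\Lambda\le N,\quad\text{and either }\Lambda\subset\Big[-\frac N{\log N},\frac N{\log N}\Big]^d,\ \text{ or }\ d=1\text{ and }\Lambda\subset[-N,N].\tag{1}$$

Nothing is assumed about the shape of $\Lambda$ or about $d$. One can take $N=\#\Lambda$ for large cubes, balls and hyperbolic crosses centred at the origin. Any subset of $[-K,K]^d$ satisfies (1) with $N$ of order $\#\Lambda+K\log K$.

We write $|B|$ for Lebesgue measure and $\|p\|$ for the norm of $L^2(\mathbb T^d)$. The letters $C,C_1,C_2,\dots$ denote absolute constants, and $C$ may change from line to line. For a finite family $S$ of points put

$$\|p\|_S^2=\sum_{y\in S}|p(y)|^2,\qquad \ell_S(x)=\sup\{|p(x)|^2:\ p\in V,\ \|p\|_S\le1\}.$$

The *leverage function* $\ell_S$ decreases when points are added to $S$. For $S=(X_1,\dots,X_n)$ we denote it by $\ell_n$. Given the design, the variance of $\widehat f(x)$ is at most $\sigma^2\ell_n(x)$, and $\int\ell_n=n^{-1}\operatorname{Tr}G_n^{-1}$.

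How large must $n$ be for this variance to have the parametric order $N/n$? Popiński [15], like Newey [14], obtains the optimal $L^2$ rates under a condition which here reads $N^2/n\to0$. Matrix concentration inequalities reduce it to $N\log N/n\to0$; see [3], [4], [6] and the survey [10], and [2] for earlier work on the trigonometric case. To our knowledge, $n\gtrsim N\log N$ is the best condition available for general frequency sets.

These proofs keep the smallest eigenvalue of $G_n$ away from zero, and for that the logarithm is necessary, already on the circle. For general bounded systems it is also necessary for the estimator itself. With the first $N=2^j$ Walsh functions, $G_n$ is singular until each of $N$ intervals contains a design point.

Known bounds without the logarithm concern other settings. Mourtada [11] assumes a small-ball condition, whose constants deteriorate with $N$ for trigonometric spaces. Chkifa and Dolbeault [5] choose dependent design points. Forster and Warmuth [7] modify the estimator, and their bound involves the size of the response in place of $\sigma$. The divergence of the expected risk reported in [16] is derived from a near collision of two points, which forces a small singular value only when $n\le\#\Lambda$.

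Our main result is that trigonometric systems do not need the logarithm. For the uniform design, Theorem 3.1 gives

$$\#\Lambda\le E\operatorname{Tr}G_n^{-1}\le\#\Lambda+CN^2/n\qquad\text{whenever }n\ge CN(\log\log N)^2,$$

together with bounds for the higher moments of $\ell_n(x)$. Section 4 derives risk bounds for general $f$ and $\varrho$.

The proof compares the independent sample with an auxiliary design made of shifted lattices. If large leverage is not rare enough, then many points carry a polynomial which is large there and small off a set of small measure. The auxiliary design misses that set too often to be compatible with its own stability.

Several tools are borrowed. The analytic input is due to Nazarov [12], [13]. Resolving frequencies by successive rank-1 lattices is an idea of Kämmerer [9]. Lemma 3.2 is a form of the sprinkling used in percolation theory (cf. [1]), and Lemma 3.3 uses backward analysis as in [8]. The leave-one-out argument of Section 4 is in the spirit of [7] and [11].

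## 2. Properties of trigonometric polynomials

We use the Turán–Nazarov inequality [12]. If $r_1,\dots,r_m$ are distinct integers and $B\subset\mathbb T$ has positive measure, then

$$\sum_{k=1}^m|c_k|\le\Big(\frac C{|B|}\Big)^{m-1}\sup_{\theta\in B}\Big|\sum_{k=1}^mc_ke^{2\pi ir_k\theta}\Big|.$$

Let $p\ne0$ be a polynomial on $\mathbb T^d$ with at most $m$ frequencies. Choose $z\in\mathbb Z^d$ so that their inner products with $z$ are distinct. Applying the inequality to $\theta\mapsto p(x+\theta z)$ and integrating over $x$ gives

$$|\{|p|\le\varepsilon\|p\|\}|\le C\varepsilon^{1/m},\qquad\varepsilon>0.\tag{2}$$

**Lemma 2.1.** *Let $\Gamma\subset\mathbb Z^d$ have between $1$ and $m$ elements, and let $S$ consist of $4m$ independent points with densities at most $D$. Let $s$ be the minimum of $\|p\|_S$ over polynomials with frequencies in $\Gamma$ and $\|p\|=1$. Then $Es^{-2}\le(CD)^{3m}$.*

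*Proof.* Discarding points, we may assume that $\#\Gamma=m$. The matrix $(e_\lambda(y))_{y\in S,\lambda\in\Gamma}$ almost surely has rank $m$. Choose $m$ rows whose determinant has the largest modulus. By Cramer's rule, every row is a combination of these with coefficients of modulus at most $1$.

For each $m$-point subfamily $I$, let $p_I$ be a unit polynomial minimizing $\|p\|_I$, chosen as a function of $I$ alone. If $s\le\varepsilon$, then for the rows chosen above we have $|p_I|\le m\varepsilon$ at the other $3m$ points. By (2) and a union bound,

$$P(s\le\varepsilon)\le\binom{4m}m\big(CD(m\varepsilon)^{1/m}\big)^{3m}\le(CD)^{3m}\varepsilon^3 .$$

Integration completes the proof. ∎

The next lemma is the $L^2$ case of Nazarov's theorem [13], stated on $\mathbb T^d$. We include a proof for completeness.

**Lemma 2.2.** *There is an absolute constant $\gamma$ such that, if $p$ has at most $m$ frequencies and $|B|=\delta\le2/3$, then*

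$$\int_{B^c}|p|^2\ge e^{-\gamma m\delta}\|p\|^2 .$$

*Proof.* For large $\gamma$ the assertion is clear if $\delta=0$ or $|p|$ is constant, and it follows from (2) if $\delta\ge1/3$. Otherwise we use induction on the exact number $m$ of frequencies. The level sets of $|p|$ are null, so we may assume that $B=\{|p|>t\}$ for some $t$.

Multiply $p$ by a character so that $0$ is a frequency. Let $\nu$ be the largest integer for which all frequencies lie in $2^\nu\mathbb Z^d$. A shift $h$ of length $2^{-\nu-1}$ along a suitable axis then preserves some terms of $p$ and reverses the sign of the others. Write $p=p_1+p_2$ for this splitting, where $p_j$ has $m_j$ terms and $1\le m_1\le m_2$. Note that $B+2h=B$.

Put $\Delta=(B+h)\setminus B$, $\alpha=|\Delta|\le\delta$, and

$$u_j=\int_{(B\cup(B+h))^c}|p_j|^2,\qquad v_j=\int_\Delta|p_j|^2 .$$

The induction hypothesis, applied to $B\cup(B+h)$ and $B\cap(B+h)$, yields

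$$u_1\ge a_1\|p_1\|^2,\qquad u_2\ge a_2\|p_2\|^2,\qquad u_2+2v_2\ge a_3\|p_2\|^2,$$

where $a_1=e^{-\gamma m_1(\delta+\alpha)}$, $a_2=e^{-\gamma m_2(\delta+\alpha)}$ and $a_3=e^{-\gamma m_2(\delta-\alpha)}$. With $\tau=e^{-\gamma m\delta}$ we have $a_1\ge\tau$ and $a_1a_2a_3\ge\tau^2$.

The product $p_1\overline{p_2}$ integrates to zero over $h$-invariant sets. Hence, for every $\kappa\ge0$,

$$\int_{B^c}|p|^2=u_1+u_2+\int_\Delta|p_1+p_2|^2\ge(u_1-\kappa v_1)+\Big(u_2+\frac\kappa{1+\kappa}v_2\Big).$$

Take $\kappa=2(a_1-\tau)/(1-a_1)$. Since $2v_1\le(1-a_1)\|p_1\|^2$, the first bracket is at least $\tau\|p_1\|^2$. The second is at least

$$\frac{(1-\tau)a_2+(a_1-\tau)a_3}{(1-\tau)+(a_1-\tau)}\,\|p_2\|^2 .$$

This fraction is at least $\tau$, because

$$(1-\tau)(a_2-\tau)+(a_1-\tau)(a_3-\tau)=(1-\tau)(a_2+a_1a_3-2\tau)+\tau(1-a_1)(1-a_3)$$

and $a_2+a_1a_3\ge2\sqrt{a_1a_2a_3}\ge2\tau$. ∎

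We now construct the auxiliary design. This is the only place where the bound on the degree in (1) is used.

**Lemma 2.3.** *Let $m$ be an integer with $1\le m\le\frac18\log N$. There is a random family $F$ of at most $47N$ points, each uniformly distributed, with the following properties.*

(i) *If $|B|\le m/N$, then $P(F\cap B=\emptyset)\ge e^{-93N|B|}$.*

(ii) *There is a subspace $W\subset V$, depending on $F$, such that $E\operatorname{codim}W\le2Ne^{-m}$ and*

$$\sup_x|p(x)|^2\le e^{C_1m}\|p\|_F^2\qquad\text{for }p\in W.$$

*Proof.* Choose a prime $M$ with $N/(4m)<M\le N/(2m)$. For $0\le j<m$ put $m_j=1+\lfloor4^{2-j}m\rfloor$, so that $\sum_jm_j\le23m$.

We define vectors $z_j\in\mathbb Z^d$ and sets $\Lambda=\Lambda_0\supset\dots\supset\Lambda_m$ with $\#\Lambda_j\le4^{-j}N$. Given $z_j$, divide $\Lambda_j$ into classes according to the residue of $\langle\lambda,z_j\rangle$ modulo $M$. Let $\Lambda_{j+1}$ be the union of the classes having more than $m_j$ elements.

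In the first case of (1), distinct frequencies are incongruent modulo $M$. If $z_j$ is uniform modulo $M$, two of them fall in the same class with probability $1/M$. Thus a given frequency shares its class with at most $4^{1-j}m$ others on average. By Markov's inequality it belongs to $\Lambda_{j+1}$ with probability at most $1/4$. We can therefore fix $z_j$ so that $\#\Lambda_{j+1}\le\#\Lambda_j/4$. In the second case of (1), take all $z_j=1$. Each class then has at most $8m+1$ elements, and $\Lambda_1$ is empty.

Let $\zeta_{jl}$, $1\le l\le4m_j+1$, be independent uniform points. Let $F$ be the union, with multiplicities, of the families

$$F_j=(\zeta_{jl}+kz_j/M:\ 1\le l\le4m_j+1,\ 0\le k<M).$$

It consists of at most $93m$ independently shifted lattices, hence of at most $47N$ points. If $|B|\le m/N$, each lattice misses $B$ with probability at least $1-M|B|\ge e^{-2M|B|}$. This proves (i).

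For a data vector $w$ indexed by $F_j$ and a residue $\rho$, put

$$w_{\rho l}=\frac1M\sum_{k=0}^{M-1}w(\zeta_{jl}+kz_j/M)\,e^{-2\pi ik\rho/M}.$$

If $w$ is the restriction of $p\in V$, then $w_{\rho l}=p_\rho(\zeta_{jl})$, where $p_\rho$ collects the terms of $p$ with $\langle\lambda,z_j\rangle\equiv\rho$. For each class contained in $\Lambda_j\setminus\Lambda_{j+1}$, with residue $\rho$, fit a polynomial with frequencies in that class to the values $(w_{\rho l})_l$ by least squares. Let $T_jw$ be the sum of these polynomials. Then

$$\|T_jw\|^2\le\sum_\rho s_\rho^{-2}\sum_l|w_{\rho l}|^2,$$

where $s_\rho$ is the smallest singular value for the corresponding fit. For each $l$, the number $s_\rho$ is at least the singular value obtained by omitting $\zeta_{jl}$, and the latter is independent of $\zeta_{jl}$. There are at most $M$ classes. Lemma 2.1 therefore gives

$$E\|T_j\|_{\rm HS}^2\le C^{m_j},\qquad E\|T_j(p|_{F_j})\|^2\le C^{m_j}\|p\|^2\quad\text{for fixed }p\in V,\tag{3}$$

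where HS denotes the Hilbert–Schmidt norm.

For data on $F$, define $R_0=0$ and $R_{j+1}w=R_jw+T_j((w-R_jw)|_{F_j})$. By induction, $R_j(p|_F)$ is the part of $p$ with frequencies in $\Lambda\setminus\Lambda_j$. The operator $R_j$ is independent of $F_j$, so (3) implies

$$1+E\|R_{j+1}\|_{\rm HS}^2\le C^{m_j}\big(1+E\|R_j\|_{\rm HS}^2\big).$$

Hence $E\|R_m\|_{\rm HS}^2\le e^{(C_1-1)m}$ for some $C_1\ge1$. On average, at most $Ne^{-m}$ singular values of $R_m$ have square greater than $e^{C_1m}/N$.

Let $W$ consist of those $p$ which have no frequencies in $\Lambda_m$ and for which $p|_F$ is orthogonal to the corresponding right singular vectors. Its expected codimension is at most $4^{-m}N+e^{-m}N$. For $p\in W$ we have $p=R_m(p|_F)$, and so $|p(x)|^2\le N\|p\|^2\le e^{C_1m}\|p\|_F^2$. ∎

## 3. Moments of the leverage function

In this section a *sample* means a family of independent uniform points. Put

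$$\eta(n,t)=P(\ell_n(x)>e^t).$$

This does not depend on $x$, and it is nonincreasing in both arguments. Splitting a sample into two parts shows that

$$\eta(n+n',t)\le\eta(n,t)\,\eta(n',t).\tag{4}$$

For $n\ge N$, the ratio $\ell_n(X_{n+1})/(1+\ell_n(X_{n+1}))$ is a diagonal entry of the hat matrix of $n+1$ points. That matrix has trace $\#\Lambda$. By symmetry,

$$E\frac{\ell_n(x)}{1+\ell_n(x)}=\frac{\#\Lambda}{n+1},\qquad\eta(n,0)\le\frac{2N}{n+1}.\tag{5}$$

**Lemma 3.1.** *Let $Q$ be a nonnegative Hermitian form on $V$, let $W\subset V$ have codimension at most $r$, and let $h\ge1$. Suppose that $|p(y_i)|^2\le hQ(p)$ for $p\in W$ and $i=1,\dots,j$. Call $i$ exceptional if some $p\in V$ satisfies*

$$|p(y_i)|^2>6h\Big(Q(p)+\sum_{l\ne i}|p(y_l)|^2\Big).$$

*Then at most $2r$ indices are exceptional.*

*Proof.* Discard the other points and add a small multiple of $\|p\|^2$ to $Q$. We may thus assume that $Q$ is positive definite and that all indices are exceptional. Suppose that $j>2r$.

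Let $\Gamma$ be the Gram matrix, with respect to $Q$, of the evaluations at $y_1,\dots,y_j$. By the Schur complement formula, the $i$th diagonal entry of $(I+\Gamma)^{-1}$ is $1/(1+L_i)$, where

$$L_i=\sup_{p\neq0}\frac{|p(y_i)|^2}{Q(p)+\sum_{l\ne i}|p(y_l)|^2}>6h.$$

Thus $\operatorname{Tr}(I+\Gamma)^{-1}<j/(6h)$.

Decomposing $V$ into $W$ and its $Q$-orthogonal complement gives $\Gamma=\Gamma_1+\Gamma_2$. Both terms are nonnegative, $\operatorname{Tr}\Gamma_1\le jh$ and $\operatorname{rank}\Gamma_2\le r$. The kernel of $\Gamma_2$ has dimension $j'>j/2$, and the compression of $I+\Gamma$ to it has trace at most $j'+jh\le3hj'$. Consequently $\operatorname{Tr}(I+\Gamma)^{-1}\ge j'/(3h)>j/(6h)$, a contradiction. ∎

**Lemma 3.2.** *Let $\mathcal A$ be a nonempty measurable class of finite point configurations, closed under deletion of points. Let $r(S)$ be the least number of points whose deletion puts $S$ in $\mathcal A$. If $S_k$ denotes a sample of size $k$, then for positive integers $k,u$,*

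$$Er(S_k)\le\frac{2(k+u)}u\log\frac1{P(S_{k+u}\in\mathcal A)}.$$

*Proof.* Put $\theta=u/(k+u)$. Let $Z$ be a uniform point, and let $Z'$ be a uniform point which is deleted with probability $\theta$. For $0\le v\le1$ we have $e^{-\theta v}\le1-\theta(1-\theta)v$. Hence every function $\varphi$ with $0\le\varphi(z)-\varphi(\emptyset)\le1$ satisfies

$$Ee^{-\theta\varphi(Z)}\le e^{-\theta E\varphi(Z')}.$$

Adding a point increases $r$ by $0$ or $1$, and these bounds on the increment survive averaging over other points. Applying the last inequality to the $k+u$ points in turn, we get

$$P(S_{k+u}\in\mathcal A)\le Ee^{-\theta r(S_{k+u})}\le e^{-\theta Er(S')},$$

where $S'$ is the thinned sample. Its size is binomial with integer mean $k$, so it is at least $k$ with probability at least $1/2$. Therefore $Er(S')\ge\frac12Er(S_k)$. ∎

The next lemma turns a rare event for a larger sample into a typical property of a smaller one.

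**Lemma 3.3.** *Let $k,u\ge N$ be integers, let $g,h\ge1$, and suppose that $\eta(k+3u,t)\ge e^{-g}$. Fix $x\in\mathbb T^d$. Let $S$ be a sample of size $k$ and put $U=\{y:\ell_S(y)\le h\}$. With probability at least $1/2$ there exist $p\in V$ and a measurable set $B$ such that*

$$|p(x)|^2>e^t,\qquad|B|\le\frac{Cg(k+u)}{u^2},\qquad N\int_{U\setminus B}|p|^2\le Ch^2e^g.\tag{6}$$

*Proof.* Let $S'=(y_1,\dots,y_{2u})$ be an independent sample. Let $\mathcal A$ be the class of configurations $A$ for which

$$P(\ell_{A\cup S'}(x)>e^t)\ge e^{-g}/2.\tag{7}$$

It is closed under deletion, and the hypothesis gives $P(S_{k+u}\in\mathcal A)\ge e^{-g}/2$. By Lemma 3.2 and Markov's inequality, with probability at least $1/2$ we can delete $r\le8g(k+u)/u$ points of $S$ and obtain some $A\in\mathcal A$. Fix such $S$ and $A$. From now on only $S'$ is random.

Define

$$B_i=\{y\in U:\ \ell_{A\cup\{y_1,\dots,y_i\}}(y)>6h\},\qquad I_i=\mathbf 1\{y_i\in B_{i-1}\},\qquad Z=\sum_{i=u+1}^{2u}I_i,$$

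and put $B=B_{2u}$. Polynomials vanishing on $S\setminus A$ satisfy $|p(y)|^2\le h\|p\|_A^2$ on $U$. So Lemma 3.1 applies, with $Q=\|\cdot\|_A^2$, to those of $y_1,\dots,y_i$ which lie in $U$.

Given the unordered family $\{y_1,\dots,y_i\}$ and all later points, the probability that $I_i=1$ is therefore at most $2r/i$. This conditioning determines $I_{i+1},\dots,I_{2u}$, whence

$$E2^Z\le(1+2r/u)^u\le e^{2r}.$$

In the forward direction, $E(2^{-I_i}\mid y_1,\dots,y_{i-1})\le e^{-|B_{i-1}|/2}$. Since the sets $B_i$ decrease, it follows that $E2^{-Z}e^{u|B|/2}\le1$. The Cauchy–Schwarz inequality now gives $Ee^{u|B|/4}\le e^r$. Thus

$$|B|\le4(r+g+3)/u\tag{8}$$

outside an event of probability at most $e^{-g-3}$.

Let $K$ be the reproducing kernel of $V$ for the norm $\|\cdot\|_{A\cup S'}$, and let $p=K(\cdot,x)/\sqrt{K(x,x)}$. Then $\|p\|_{A\cup S'}=1$ and $|p(x)|^2=\ell_{A\cup S'}(x)$. Define $K'$ and $p'$ in the same way after adding one more uniform point $y$. The rank-one update formula gives

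$$K'(y,x)=\frac{K(y,x)}{1+K(y,y)},\qquad K'(x,x)\le K(x,x).$$

By symmetry among the $2u+1$ random points,

$$E\int\frac{|p(y)|^2}{(1+K(y,y))^2}\,dy\le E|p'(y)|^2\le\frac1{2u+1}.$$

On $U\setminus B$ we have $K(y,y)\le6h$. Hence

$$\int_{U\setminus B}|p|^2\le49h^2e^{g+3}/u\tag{9}$$

outside an event of probability at most $e^{-g-3}$. Since $2e^{-3}<1/2$, some realization of $S'$ satisfies (8), (9) and the event in (7). It provides the required $p$ and $B$. ∎

We come to the main step. It multiplies the exponent in the tail bound by four, while $\sqrt{n/N}$ increases only by a constant.

**Lemma 3.4.** *There are absolute constants $\beta$ and $C_2$ with the following property. Let $k\ge N$ and $12\le m\le\frac18\log N$ be integers such that $\eta(k,\beta m)\le e^{-m}$. Then*

$$\eta(k',4\beta m)\le e^{-4m}$$

*for some integer $k'\ge k$ with $\sqrt{k'}\le\sqrt k+C_2\sqrt N$.*

*Proof.* Put $g=4m$, $h=e^{\beta m}$, $t=4\beta m$ and $u=\lceil C_3\sqrt{kN}\,\rceil$. Take $C_3\ge1$ so large that the bound for $|B|$ in (6) is at most $m/(200N)$. Then $k'=k+3u$ has the required size. Suppose, contrary to the assertion, that $\eta(k',t)>e^{-g}$.

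Take independently a sample $S$ of size $k$, the family $F$ of Lemma 2.3, and uniform points $x_0,\dots,x_N$. Put

$$U=\{\ell_S\le h\},\qquad H=e^{C_1m},\qquad Q(p)=\sum_{y\in F\cap U}|p(y)|^2.$$

By hypothesis, $E|U^c|\le e^{-m}$. Let $\mathcal E$ be the event that some $p\in V$ satisfies

$$|p(x_0)|^2>6H\Big(Q(p)+\sum_{1\le i\le N,\ x_i\in U}|p(x_i)|^2\Big).\tag{10}$$

We estimate its probability from above and from below.

Consider the polynomials in the space $W$ of Lemma 2.3 which vanish on $F\setminus U$. They satisfy $|p|^2\le HQ(p)$ everywhere, and they form a subspace of expected codimension at most $(2+47)Ne^{-m}$. Apply Lemma 3.1 to those of $x_0,\dots,x_N$ which lie in $U$. By symmetry,

$$P(\mathcal E)\le P(x_0\notin U)+\frac{98Ne^{-m}}{N+1}\le99e^{-m}.\tag{11}$$

On the other hand, with probability at least $1/2$ the pair $(x_0,S)$ admits $p$ and $B$ as in (6). Fix such a pair, and fix $p$ and $B$. The points of $F$ and $x_1,\dots,x_N$ all miss $B$ with probability at least $e^{-95N|B|}\ge e^{-m/2}$.

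There are at most $48N$ of these points, and each is uniform. By (6), the sum of $|p|^2$ over those in $U\setminus B$ has expectation at most $C_4h^2e^{4m}$. It exceeds $2C_4h^2e^{5m}$ with probability at most $e^{-m}/2$.

Thus, with conditional probability at least $e^{-m/2}/2$, the right side of (10) is at most $12C_4e^{(C_1+2\beta+5)m}$. The left side exceeds $e^{4\beta m}$. The constants $C_1$ and $C_4$ do not depend on $\beta$, so (10) holds in this case if $\beta$ is large enough. Hence $P(\mathcal E)\ge e^{-m/2}/4$. This contradicts (11), because $e^{m/2}\ge e^6>396$. ∎

**Theorem 3.1.** *Assume (1), let the design be uniform, and let $q\ge1$ be an integer. If $n\ge CqN(\log\log N)^2$, then*

$$E\ell_n(x)^q\le2(24qN/n)^q\qquad\text{for every }x\in\mathbb T^d,$$

*and*

$$\#\Lambda\le E\operatorname{Tr}G_n^{-1}\le\#\Lambda+CN^2/n .$$

*Proof.* We first show that, for some $n_1\le CN(\log\log N)^2$,

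$$\eta(n_1,C_5g)\le e^{-g}\qquad\text{for all }g\ge0.\tag{12}$$

Put $g_j=12\cdot4^j$, and let $J$ be the first index with $g_J>\frac18\log N$. By (5), $k_0=\lceil2e^{12}N\rceil$ satisfies $\eta(k_0,0)\le e^{-12}$. Applying Lemma 3.4 $J$ times, we obtain $k_J\le C(1+J)^2N\le CN(\log\log N)^2$ such that

$$\eta(k_J,\beta g_j)\le e^{-g_j},\qquad0\le j\le J.$$

Set $k=8k_J$ and $n_1=4k$. By monotonicity, (12) holds for $g\le g_J$ if $C_5\ge4\beta$.

Next let $g_J\le g\le\delta_0N$, where $\delta_0$ is a small absolute constant. Suppose that $\eta(n_1,t)\ge e^{-g}$, and apply Lemma 3.3 with $u=k$ and $h=e^{\beta g_J}$. By (4), $E|U^c|\le e^{-8g_J}\le1/N$, so $|U^c|\le4/N$ with probability at least $3/4$. Some sample therefore satisfies both this bound and (6). For it, $|B\cup U^c|\le Cg/N\le2/3$, and Lemma 2.2 gives

$$e^t<|p(x)|^2\le N\|p\|^2\le e^{Cg}N\int_{U\setminus B}|p|^2\le e^{C_6g}.$$

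Thus $t<C_6g$, which proves (12) in this range.

Finally, Lemma 2.1 gives $E\ell_{4N}(x)\le C^N$. Markov's inequality then proves (12) for $g\ge\delta_0N$, after $C_5$ is increased.

By (4) and (12), the number $n_2=\lceil2C_5\rceil n_1$ satisfies $P(\ell_{n_2}(x)>y)\le y^{-2}$ for $y\ge1$. Let $n\ge2n_2$. Use this bound for one half of the sample and (5) for the other. We obtain

$$E\ell_n(x)=E\min(\ell_n(x),1)+\int_1^\infty P(\ell_n(x)>y)\,dy\le\frac{2N}n+\frac{4N}n\int_1^\infty\frac{dy}{y^2}=\frac{6N}n .$$

For any design distribution, $E\ell_a(x)\le A$ implies $P(\ell_{2qa}(x)>y)\le(A/y)^{2q}$, by splitting the points into $2q$ groups. Hence

$$E\ell_a(x)\le A\quad\Longrightarrow\quad E\ell_{2qa}(x)^q\le2A^q.\tag{13}$$

Taking $a=\lfloor n/(2q)\rfloor$ proves the first assertion.

For the second, use $\operatorname{Tr}G_n^{-1}=n\int\ell_n$, the inequality $\ell\le\ell/(1+\ell)+\ell^2$, formula (5), and the first assertion with $q=2$. The lower bound holds because $\operatorname{Tr}G_n=\#\Lambda$. ∎

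Suppose that $N=\#\Lambda$, $f\in V$ and $\operatorname{Var}(Y\mid X)=\sigma^2$. The theorem then gives

$$E\|\widehat f-f\|^2=\frac{\sigma^2N}n\Big(1+O\Big(\frac Nn\Big)\Big).$$

The order of the correction is optimal. In a real linear model of dimension $N$, the minimax risk is at least $\sigma^2N/(n-N+1)$ for every design distribution [11].

## 4. Risk bounds and convergence rates

We return to a general density $\varrho\ge c$. Let $\|\cdot\|_\varrho$ be the norm of $L^2(\varrho)$, and put

$$b=\min_{p\in V}\|f-p\|_\varrho .$$

Divide the observations into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\widehat f^{(j)}$ and $\ell^{(j)}$, $j=1,2$, be their least squares estimators and leverage functions. Besides $\widehat f$ we consider

$$\widetilde f(x)=\begin{cases}\widehat f^{(1)}(x)&\text{if }\ell^{(1)}(x)\le\ell^{(2)}(x),\\ \widehat f^{(2)}(x)&\text{otherwise.}\end{cases}$$

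This estimator is linear in the responses, reproduces $V$, and has no tuning constants.

For the analysis only, mark each observation independently with probability $c/\varrho(X_i)$. Given the marks, the marked design points are independent and uniform. Let $\chi^{(j)}$ be the indicator that the $j$th half contains at least $cn/4$ marked points, and put $\chi_n=\chi^{(1)}\chi^{(2)}$. For $n\ge50$, Chernoff's inequality gives $P(\chi^{(j)}=0)\le e^{-cn/20}$.

**Lemma 4.1.** *If $q\ge1$ is an integer and $cn\ge CqN(\log\log N)^2$, then for all $x$ and $j=1,2$,*

$$E\chi^{(j)}\ell^{(j)}(x)^q\le\big(CqN/(cn)\big)^q .$$

*If also $\varrho\le D$ and $cn\ge CqN\log(2D)$, the factor $\chi^{(j)}$ can be omitted.*

*Proof.* The first assertion is Theorem 3.1 applied to the marked points.

If $\varrho\le D$, Lemma 2.1 gives $E\ell_{4N}(x)\le(CD)^{3N}$, and then (13) gives $E\ell^{(j)}(x)^{2q}\le2(CD)^{6qN}$. By the Cauchy–Schwarz inequality and the additional assumption on $n$,

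$$E(1-\chi^{(j)})\ell^{(j)}(x)^q\le2e^{-cn/40}(CD)^{3qN}\le\big(qN/(cn)\big)^q .\qquad∎$$

**Theorem 4.1.** *Assume (1) and $\varrho\ge c>0$. If $q\ge1$ is an integer and $cn\ge CqN(\log\log N)^2$, then $P(\chi_n=0)\le2e^{-cn/20}$ and*

$$E\chi_n\|f-\widehat f\|_\varrho^2\le\frac{C\sigma^2N}{cn}+2n^{1/q}b^2,\qquad E\chi_n\|f-\widetilde f\|_\varrho^2\le\frac{C\sigma^2N}{cn}+3b^2 .$$

*If also $\varrho\le D$ and $cn\ge CqN\log(2D)$, both inequalities hold without $\chi_n$.*

*Proof.* Let $X_0$ be an independent copy of $X$. Given the design and the marks, the variance of either estimator at $X_0$ is at most $\sigma^2\ell^{(1)}(X_0)$. Lemma 4.1 bounds its contribution by $C\sigma^2N/(cn)$.

It remains to treat noiseless data. Both estimators reproduce $V$, so we may subtract the best approximation and assume that $\|f\|_\varrho=b$. By Lemma 4.1 with exponent $2q$, we may also assume that

$$\sup_xE\chi^{(j)}(1+\ell^{(j)}(x))^{2q}\le(3/2)^q.\tag{14}$$

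Let $\varepsilon$ be the residual at $X_0$ of the least squares fit to $f$ on $X_0,\dots,X_n$. The leave-one-out identity states that

$$f(X_0)-\widehat f(X_0)=(1+\ell_n(X_0))\,\varepsilon .$$

The sum of the $n+1$ squared residuals is at most $\sum_{i=0}^n|f(X_i)|^2$. Hence $|\varepsilon|^2$ is bounded by this sum, and $E|\varepsilon|^2\le b^2$ by symmetry.

For each $i$ there is a half $j$ not containing $X_i$, and $\ell_n\le\ell^{(j)}$. Independence and (14) give

$$E\chi_n(1+\ell_n(X_0))^{2q}|\varepsilon|^2\le(n+1)(3/2)^qb^2 .$$

By Hölder's inequality,

$$E\chi_n(1+\ell_n(X_0))^2|\varepsilon|^2\le\tfrac32(n+1)^{1/q}b^2\le2n^{1/q}b^2 .$$

Now let $\varepsilon^{(j)}$ be the analogous residual for the $j$th half. By the definition of $\widetilde f$,

$$|f(X_0)-\widetilde f(X_0)|^2\le(1+\ell^{(2)}(X_0))^2|\varepsilon^{(1)}|^2+(1+\ell^{(1)}(X_0))^2|\varepsilon^{(2)}|^2 .$$

Given $X_0$, the two factors in each product are independent. By (14) with $q=1$, each product contributes at most $\frac32b^2$.

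For bounded $\varrho$, the same argument applies with all indicators replaced by $1$. ∎

**Theorem 4.2.** *Let $\Lambda=\Lambda(n)$ and $N=N(n)$ satisfy (1), let $\varrho\ge c>0$, and suppose that*

$$\lim_{n\to\infty}\frac{N(\log\log N)^2}n=0 .$$

*If $b=O(N^{-\alpha})$ for some $\alpha>0$, then the ordinary least squares estimator satisfies*

$$\|f-\widehat f\|_\varrho^2=O_p(N/n+N^{-2\alpha}).$$

*If $\varrho$ is also bounded above, then $E\|f-\widehat f\|_\varrho^2=O(N/n+N^{-2\alpha})$.*

*Proof.* When $N\le n/\log^2n$, apply Theorem 4.1 with $q=\lceil\log n\rceil$, so that $n^{1/q}\le e$. Otherwise apply it with a fixed integer $q>1/\alpha$. In that case $n^{1/q}N^{-2\alpha}=O(N/n)$. Both choices are admissible for all large $n$. ∎

For the systems considered here, this gives the conclusion of Theorem 2.1 of [15] with $N(\log\log N)^2$ in place of $N^2$. For bounded densities it also gives the same rate in expectation, without the eigenvalue truncation and the additional term $N^2/n$ of Theorem 2.3 of [15].

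## 5. Conclusions

Least squares on a general trigonometric space has essentially the smallest possible variance at sample sizes far below $N\log N$. No estimate above depends on $d$. The results therefore cover hyperbolic crosses, interaction models in a growing number of variables, and unstructured frequency sets, subject only to (1).

They also apply to algebraic polynomials. Let $I\subset\mathbb N_0^d$ be finite. The substitution $x_i=\cos2\pi\theta_i$ maps the span of the Chebyshev products $T_\nu$, $\nu\in I$, into the space $V$ whose frequencies are all sign changes of elements of $I$. Here $\#\Lambda=\sum_{\nu\in I}2^{\#\operatorname{supp}\nu}$. This is the supremum of the sum of squares of the orthonormal basis functions, the quantity denoted by $M_N^2$ in [15]. Leverage decreases on passing to a subspace, and Section 4 uses only leverage bounds. Its results thus hold when this $\Lambda$ satisfies (1) and $\varrho$ is the design density relative to the product arcsine law.

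Three questions are not settled here.

1. We do not know whether $(\log\log N)^2$ can be replaced by an absolute constant. The factor arises because Lemma 3.4 is applied about $\log\log N$ times.
2. We do not know whether the bound on the degree in (1) can be dropped. It would suffice to extend Lemma 2.3 to all frequency sets.
3. The factor $n^{1/q}$ in Theorem 4.1 is harmless under polynomial approximation rates and absent for $\widetilde f$, but we have not removed it for $\widehat f$ and arbitrary $f$.
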